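# When Mean Shift Denoising Creates Structure

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine when the fine structure of data denoised by the mean shift is real. Take $n$ points from a smooth density on $\mathbb R^d$, $d\ge2$. Apply $N=O(h^{-2})$ mean shift steps, with a compactly supported kernel and a bandwidth $h$ at which the density gradient is estimated at a polynomial rate. We prove that the denoised distribution is consistent in total variation if and only if $N=o(nh^{d+1})$. At the critical order, the iteration magnified by $1/h$ converges to a Brownian flow, and we find the limiting error exactly. Beyond this order the data collapse. Their local dimension is at most $1$ when $d\le5$, and at most an explicit number close to $(d-1)/2$ when $d\ge6$. These bounds are sharp and depend on neither the density nor the kernel.

## 1 Introduction

Denoising moves data points so that the structure behind them is easier to see. The mean shift [9, 5] is a natural tool for this, since it pushes points uphill on an estimated density. Xiang and Chen [17] analyzed it as an operator on distributions, and proposed running clustering methods and two-sample tests on the shifted points. Such uses rest on the premise that structure seen after denoising belongs to the population.

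The premise can fail in the simplest model. Let the data be standard normal in $\mathbb R^3$, take $h=n^{-2/11}$, and apply $\lfloor h^{-2}\rfloor$ steps. The estimated density and its gradient are consistent. The population mean shift multiplies all points by one constant, so the denoised population is again normal, and a typical data point ends close to where that map sends it. Nevertheless, we show that the denoised distribution is asymptotically singular to this normal law. Below the scale $h$, the denoised data have dimension at most one.

**Our Contributions.** We show that the ratio $N/(nh^{d+1})$ decides whether repeated denoising is faithful. We obtain a necessary and sufficient condition for consistency in total variation, with the exact error at the threshold. We identify the local limit of the iteration, a stochastic flow of diffeomorphisms. From this limit we compute the dimension of the structure that the algorithm creates.

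**Related Work.** The sampling bounds in [17] concern one step and one fixed set. Consistency of mean shift paths is proved in [1]. Gaussian limits for a single estimated integral curve are obtained in [13] and, for density gradients, in [2]. Those limits solve linear equations. In our setting the random displacement reaches the correlation length of the estimation error, and the limit is a nonlinear flow of all nearby points.

The diffusion approximation follows the idea of Kesten and Papanicolaou [12] for a weak random field with nonzero mean; see also [14, Ch. 5]. Isotropic Brownian flows, their Lyapunov exponents, and the change of stability in dimension four are due to Le Jan [16] and to Baxendale and Harris [4]. Computing dimension from Lyapunov exponents is the Kaplan–Yorke principle, with rigorous forms in [7, 15], and Appendix D adapts that method. What is new is the limit theory for the mean shift and its consequences for the denoised sample.

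**Outline.** Section 2 recalls the algorithm and Section 3 states the results. Section 4 gives their statistical consequences, and Section 5 discusses their limits. The proofs are in the appendices.

## 2 Review of the Mean Shift Algorithm

Let $X_1,\dots,X_n$ be independent with law $P$ and density $p$ on $\mathbb R^d$, $d\ge2$. For a radial kernel $K$, the *empirical mean shift* is
$$
\widehat{\mathbb M}(x)=\frac{\sum_i X_iK((x-X_i)/h)}{\sum_iK((x-X_i)/h)},
$$
with $\widehat{\mathbb M}(x)=x$ if the denominator vanishes.

Put $c=\int u_1^2K(u)\,du$. Let $G$ be the shadow kernel [5], that is, the probability density with $c\nabla G(u)=-uK(u)$. If $\hat p_K$ and $\hat p_G$ are the two kernel density estimators, then
$$
\widehat{\mathbb M}(x)=x+ch^2\,\nabla\hat p_G(x)/\hat p_K(x). \tag{1}
$$
The *population mean shift* is $\mathbb M(x)=x+ch^2b(x)$, where $b=\nabla\log p$ on $\{p>0\}$ and $b=0$ elsewhere.

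### 2.1 A Framework for Repeated Denoising

We iterate the fixed map $\widehat{\mathbb M}$, so the density estimate is not updated. The *denoised data* are $Y_i=\widehat{\mathbb M}^N(X_i)$. As in [17], write $F\otimes P$ for the image of $P$ under $F$, and set
$$
Q^{(N)}=\mathbb M^N\otimes P,\qquad \overline Q_n^{(N)}=\widehat{\mathbb M}^N\otimes P .
$$
The second measure is the law of a new observation passed through the fitted denoiser. Let $\bar q_n$ be the density of its absolutely continuous part, given by the change of variables formula wherever that applies.

Let $\Phi_t$ be the flow of $b$, and let $Q_t=\Phi_t\otimes P$ have density $q_t$. The iteration has two time scales,
$$
t_n=ch^2N,\qquad T_n=\frac{N}{nh^{d+1}} .
$$
The first measures how far the population has moved. The second has the following heuristic meaning. The error in the estimate of $b$ has size $\epsilon=(nh^{d+2})^{-1/2}$ and correlation length $h$. In $N$ steps a point crosses about $Nh$ independent patches of this error, and each distorts its neighborhood by a relative amount $\epsilon$. The accumulated variance is $Nh\epsilon^2=T_n$.

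## 3 Theoretical Results

Call $x$ *regular* if $\nabla p(x)\ne0$. We write $\mathrm{TV}(\mu,\nu)=\sup_A|\mu(A)-\nu(A)|$, and $\Rightarrow$ for convergence in law. We assume throughout:

- **(A1)** $p$ is $C^\infty$ and tends to zero at infinity, and $P$-almost every point is regular.
- **(A2)** $K$ is a $C^\infty$ radial probability density supported in the unit ball.
- **(A3)** $Nh^2$ is bounded, and for some $\gamma>0$ we have $h\le n^{-\gamma}$ and $nh^{d+2}\ge n^{\gamma}$.

Assumption (A1) covers all finite Gaussian mixtures. The bandwidth condition in (A3) is the usual one for gradient estimation, with a polynomial margin. It implies that $Y_1-\Phi_{t_n}(X_1)\to0$ in probability, whatever $T_n$ does (Lemma 4).

The kernel enters through its marginal. For $w\in\mathbb R^{d-1}$, put
$$
\bar G(w)=\int G(w,s)\,ds,\qquad \Sigma(w)=\int\nabla\bar G(w+w')\nabla\bar G(w')^\top dw' .
$$
For regular $x$, split $z=(z_\parallel,z_\perp)$ along and across $\nabla p(x)$. Let $\Sigma_x(z)$ be the $d\times d$ matrix that acts as $\Sigma(z_\perp)$ across the gradient and as zero along it.

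### 3.1 Inference for the Denoised Distribution

**Theorem 1.** *Let $t_n\to t$ and $T_n\to T\in[0,\infty]$. For regular $x$ put*
$$
\sigma^2(x)=cT\int(\Delta\bar G)^2\cdot\int_0^1\frac{du}{|\nabla p(\Phi_{ut}x)|}.
$$

- ***Density.*** *At $y=\Phi_tx$ we have $\bar q_n(y)/q_t(y)\Rightarrow\exp\{\sigma(x)\zeta-\sigma^2(x)/2\}$, with $\zeta$ standard normal. The limit is $0$ if $T=\infty$.*
- ***One sample.*** *In probability,*
$$\mathrm{TV}\big(\overline Q_n^{(N)},Q^{(N)}\big)\to\int\operatorname{erf}(\sigma/\sqrt8)\,dP.$$
- ***Two samples.*** *If $\overline Q_n'^{(N)}$ is built from an independent sample of size $n$ from the same $P$, then in probability*
$$\mathrm{TV}\big(\overline Q_n^{(N)},\overline Q_n'^{(N)}\big)\to\int\operatorname{erf}(\sigma/2)\,dP.$$

*Consequently, without assuming that $t_n$ or $T_n$ converges, each distance tends to $0$ if and only if $T_n\to0$, and to $1$ if and only if $T_n\to\infty$.*

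The positive half does not need a consistent Hessian estimate, which would require $nh^{d+4}\to\infty$. The Hessian errors average out along each path.

### 3.2 The Local Limit of the Empirical Mean Shift

Fix a regular $x$ and an iteration $N_0\le N$, and put $x'=\widehat{\mathbb M}^{N_0}x$. We follow the neighborhood of $x'$ through the remaining steps:
$$
Z^n_u(z)=\frac{\widehat{\mathbb M}^{k}(x'+hz)-\widehat{\mathbb M}^{k}(x')}{h},\qquad k=\lfloor u(N-N_0)\rfloor .
$$

**Theorem 2.** *Suppose $ch^2N_0\to t_0$, $t_n\to t$ and $(N-N_0)/(nh^{d+1})\to T<\infty$. Put $x(u)=\Phi_{t_0+u(t-t_0)}x$. Then $Z^n\Rightarrow Z$ uniformly on compact subsets of $[0,1]\times\mathbb R^d$, where $Z$ is the Itô flow*
$$
dZ_u=(t-t_0)\nabla b(x(u))Z_u\,du+W(du,Z_u)-W(du,0),\qquad Z_0(z)=z . \tag{2}
$$
*Here $W$ is a centered Gaussian field with independent increments in $u$, and*
$$
\mathbb E\,W(du,z)W(du,z')^\top=\frac{cT}{|\nabla p(x(u))|}\,\Sigma_{x(u)}(z-z')\,du .
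$$
*The same holds conditionally on $X_1=x$.*

Only the final window needs a bounded ratio, so the theorem also applies when $T_n\to\infty$. If $t=t_0$, then $Z$ is the identity along the gradient. Across the gradient it is an isotropic Brownian flow on $\mathbb R^{d-1}$, seen from one of its particles.

### 3.3 The Dimension of the Denoised Data

Let $\mathsf N_i(\rho)=\#\{j:|Y_j-Y_i|\le\rho h\}$. For $0<\rho<1$, the two-scale estimate of dimension at $Y_1$ is
$$
\widehat D_n(\rho)=\frac{\log\{\mathsf N_1(1)/\mathsf N_1(\rho)\}}{\log(1/\rho)} .
$$
By exchangeability, a probability concerning $Y_1$ is an expected fraction of the dataset. Define
$$
D_d=\begin{cases}1,&2\le d\le5,\\[2pt] \frac{d-1}2,&d\ge7\text{ odd},\\[2pt] \frac{d-1}2-\frac1{2(d-3)},&d\ge6\text{ even}.\end{cases}
$$

**Theorem 3.** *Let $\delta>0$.*

- **(a)** *If $T_n\to0$, then $\widehat D_n(\rho)\to d$ in probability for every $\rho$.*
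- **(b)** *If $T_n\to\infty$ at any rate, then*
$$\lim_{\rho\to0}\limsup_{n\to\infty}\mathbb P\big(\widehat D_n(\rho)>D_d+\delta\big)=0 .$$
- **(c)** *If $nh^{d+3}\to0$ and $N=\lfloor Tnh^{d+1}\rfloor$, then*
$$\lim_{\rho\to0}\limsup_{T\to\infty}\limsup_{n\to\infty}\mathbb P\big(|\widehat D_n(\rho)-D_d|>\delta\big)=0 .$$

For $d=2,\dots,9$ the values are $1,1,1,1,\tfrac73,3,\tfrac{17}5,4$. Up to dimension five, the data gather on filaments parallel to the gradient. From dimension six on, the transverse flow has a positive Lyapunov exponent, and it stretches the data in some directions while compressing them in others.

## 4 Applications

### 4.1 Choice of the Bandwidth and the Number of Steps

Denoising changes the population in the limit only if $N$ is of order $h^{-2}$. By Theorem 1, such a run is consistent in total variation **if and only if $nh^{d+3}\to\infty$**. If $nh^{d+3}\to0$, the collapse occurs while $t_n\to0$. No choice of $N=O(h^{-2})$ then gives both a nontrivial shift and a faithful one.

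The standard order $h\asymp n^{-1/(d+4)}$ is safe. In the plane the critical order is $n^{-1/5}$, which is what results from applying a univariate bandwidth rule to each coordinate.

### 4.2 Two-sample Tests

Xiang and Chen observed an inflated type I error when two samples were denoised separately. They expected it to disappear because both density estimates converge to the same target. Theorem 1 shows that this convergence, even with gradients, does not make the two denoised laws close in total variation. When $T_n\to\infty$ they become mutually singular under the null hypothesis. The theorem does not determine the size of tests based on weak metrics, such as the energy test.

### 4.3 Dimension Estimation and Filament Finding

Estimating intrinsic dimension was one of the original applications of the mean shift [9]. Concentration of its paths has also been used to find filaments [10]. When $T_n\to\infty$, Theorem 3 shows that every density satisfying (A1) yields low-dimensional structure below the scale $h$. Finding such structure after denoising is then no evidence of a low-dimensional population.

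## 5 Discussion

Repeated denoising is faithful for $o(nh^{d+1})$ steps and creates structure of its own after that. Three cases are not settled here. The proof uses compact support, so it does not cover the untruncated Gaussian kernel. The dimension is bounded above for every sequence $T_n\to\infty$, but equality is proved only in the iterated limit of Theorem 3(c). Finally, we do not treat $N\gg h^{-2}$, where the behavior near the modes matters.

## References

1. E. Arias-Castro, D. Mason and B. Pelletier. On the estimation of the gradient lines of a density and the consistency of the mean-shift algorithm. *J. Mach. Learn. Res.* 17, 2016.
2. E. Arias-Castro and W. Qiao. Confidence bands for the gradient lines of a density function. arXiv:2606.14087, 2026.
3. A. D. Barbour and P. Hall. On the rate of Poisson convergence. *Math. Proc. Cambridge Philos. Soc.* 95, 1984.
4. P. Baxendale and T. E. Harris. Isotropic stochastic flows. *Ann. Probab.* 14, 1986.
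5. Y. Cheng. Mean shift, mode seeking, and clustering. *IEEE Trans. Pattern Anal. Mach. Intell.* 17, 1995.
6. G. Dimitroff and M. Scheutzow. Dispersion of volume under the action of isotropic Brownian flows. arXiv:0811.0276, 2008.
7. A. Douady and J. Oesterlé. Dimension de Hausdorff des attracteurs. *C. R. Acad. Sci. Paris* 290, 1980.
8. S. Ethier and T. Kurtz. *Markov Processes: Characterization and Convergence.* Wiley, 1986.
9. K. Fukunaga and L. Hostetler. The estimation of the gradient of a density function, with applications in pattern recognition. *IEEE Trans. Inform. Theory* 21, 1975.
10. C. Genovese, M. Perone-Pacifico, I. Verdinelli and L. Wasserman. On the path density of a gradient field. *Ann. Statist.* 37, 2009.
11. A. Katok and L. Mendoza. Supplement to A. Katok and B. Hasselblatt, *Introduction to the Modern Theory of Dynamical Systems.* Cambridge, 1995.
12. H. Kesten and G. Papanicolaou. A limit theorem for turbulent diffusion. *Comm. Math. Phys.* 65, 1979.
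13. V. Koltchinskii, L. Sakhanenko and S. Cai. Integral curves of noisy vector fields and statistical problems in diffusion tensor imaging. *Ann. Statist.* 35, 2007.
14. H. Kunita. *Stochastic Flows and Stochastic Differential Equations.* Cambridge, 1990.
15. F. Ledrappier and L.-S. Young. Dimension formula for random transformations. *Comm. Math. Phys.* 117, 1988.
16. Y. Le Jan. On isotropic Brownian motions. *Z. Wahrsch. Verw. Gebiete* 70, 1985.
17. Y. Xiang and Y.-C. Chen. Statistical inference using mean shift denoising. arXiv:1610.03927, 2016.

## A Martingale Structure of the Iteration

Write $B_r$ for the closed ball of radius $r$ about the origin, and put
$$
\epsilon=(nh^{d+2})^{-1/2},\quad \omega^2=\epsilon^2+h,\quad \tau=ch,\quad m=\lceil\omega^{-1/4}/\tau\rceil,\quad L=m\tau,\quad\theta=\omega^2L .
$$
By (A3), $\omega$ is at most a negative power of $n$, and $L\asymp\omega^{-1/4}$. A *block* is $m$ consecutive steps. For $J$ blocks,
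$$
JhL=ch^2Jm,\qquad J\epsilon^2L=\frac{cJm}{nh^{d+1}},\qquad J\theta=JhL+J\epsilon^2L. \tag{3}
$$

Fix a small $\kappa>0$. We write $X\lesssim Y$ if $|X|\le n^{C\kappa}Y$ for large $n$, with $C$ independent of $\kappa$. We take $\kappa$ so small that each such factor $n^{C\kappa}$ is $o(\sqrt L)$. All estimates are uniform over starting points in a compact set of regular points.

### A.1 One Step

Let $\eta$ be the counting measure of the data, which may be the sample or a Poisson process of intensity $np$. For a Borel set $A$, put
$$
\psi_A(y)=(nh^d)^{-1/2}\int_AG(y-x/h)\{\eta(dx)-np(x)\,dx\},
$$
and define $\psi'_A$ in the same way with $K$. Fix a compact $\mathbb K\subset\{p>0\}$. Let $[A]$ be the larger of the $C^5(\mathbb K/h)$ norms of $\psi_A$ and $\psi'_A$.

Rosenthal's inequality bounds all moments of all derivatives at each point, uniformly in $A$. Sobolev's inequality on $O(h^{-d})$ unit cubes then gives $\mathbb E[A]^q\le C_qh^{-d}$ for every $q$. Hence, for every $q$ and large $n$,
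$$
\mathbb P([A]>n^\kappa)\le n^{-q},\qquad \big\|[A]\big\|_{L^q}\le n^\kappa. \tag{4}
$$

Drop the subscript when $A=\mathbb R^d$. At the point $hy$,
$$
\hat p_K=p+O(h^2)+h\epsilon\psi'(y),\qquad \nabla\hat p_G=\nabla p+O(h^2)+\epsilon\nabla\psi(y).
$$
So wherever $\psi,\psi'\lesssim1$ in $C^5$, equation (1) gives
$$
h^{-1}\widehat{\mathbb M}(hy)=y+\tau\Big\{b(hy)+\frac{\epsilon\nabla\psi(y)}{p(hy)}+r(y)\Big\},\qquad\|r\|_{C^2}\lesssim h\omega . \tag{5}
$$

Two variants of (5) will be used. One additional data point changes $\psi$ and $\psi'$ by $O(h\epsilon)$, and so affects only $r$. Also, the derivatives of the expression in braces are $\lesssim\omega$. Hence $\widehat{\mathbb M}$ has a local inverse, which satisfies (5) with $(-b,-\psi)$ in place of $(b,\psi)$.

**Lemma 4.** *Let $\mathbb K_0\subset\{p>0\}$ be compact. With probability tending to one, the following hold for all $x\in\mathbb K_0$ and $k\le N$. We have $\widehat{\mathbb M}^kx-\Phi_{ch^2k}x\lesssim\omega$. The map $\widehat{\mathbb M}^k$ is a local diffeomorphism at $x$, and no other point of $\mathbb R^d$ has the same image.*

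*Proof.* Take $\mathbb K=\{p\ge\frac12\min_{\mathbb K_0}p\}$. The first claim follows from (4), (5) and Gronwall's inequality. By (5), $\|D\widehat{\mathbb M}-I\|<1$ on $\mathbb K$. By (A2), $\widehat{\mathbb M}$ moves each point of $\mathbb R^d$ by at most $h$. So a point with the same one-step image as a point of the orbit lies within $2h$ of it, and must equal it. Now use backward induction. ∎

Fix a regular $x$ and let $\Gamma=\{\Phi_sx:0\le s\le t\}$. The orbits considered in Theorem 2, and the backward orbit of $\Phi_tx$, stay within a deterministic distance $o(1)$ of $\Gamma$ with probability tending to one. They are then determined by the data in a tube around $\Gamma$. Since $d\ge2$, this tube has probability $\pi_n\to0$.

By [3], $\mathrm{TV}(\mathrm{Bin}(n,\pi_n),\mathrm{Poisson}(n\pi_n))\le\pi_n$. **We may therefore take the data to be Poisson** when studying one or two such tubes. Conditioning on $X_1=x$ replaces $n$ by $n-1$ and adds one point, which affects only $r$.

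### A.2 One Block

Put $x_j=\widehat{\mathbb M}^{jm}x$ and $F_j(z)=h^{-1}\{\widehat{\mathbb M}^m(x_j+hz)-x_{j+1}\}$. By (5), the analogous map for fewer than $m$ steps differs from the identity by $\lesssim\omega L=o(1)$ in $C^1$ on bounded sets. Incomplete blocks are therefore negligible.

**Lemma 5.** *Fix $R\ge1$. There are a filtration $(\mathcal F_j)$, bounded $\mathcal F_j$-measurable matrices $A_j$, and $\mathcal F_{j+1}$-measurable vector fields $W_j,e_j$ on $B_R$, such that for every $q$*
$$
\mathbb E[W_j\mid\mathcal F_j]=0,\quad \mathbb E\big[\|W_j\|_{C^1}^q\mid\mathcal F_j\big]\le C_q\theta^{q/2},\quad e_j(0)=0,\quad\|e_j\|_{C^1}=o(\theta). \tag{6}
$$
*With probability tending to one, the following also hold for all $j\le N/m$. First, $A_j=\nabla b(x_j)$ and*
$$
\mathbb E[W_j(z)W_j(z')^\top\mid\mathcal F_j]=\frac{\epsilon^2L}{|\nabla p(x_j)|}\Sigma_{x_j}(z-z')+o(\theta), \tag{7}
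$$
*also after one differentiation in each of $z$ and $z'$. Second, there are maps $H_j$ with $H_j(0)=0$ and $\|H_j-\mathrm{id}\|_{C^1(B_{R+2})}=o(1)$ such that, on $B_R$,*
$$
H_{j+1}\circ F_j\circ H_j^{-1}(z)=z+hLA_jz+W_j(z)-W_j(0)+e_j(z). \tag{8}
$$
*The $o(\cdot)$ bounds are deterministic and uniform in $j$. The same holds for $\widehat{\mathbb M}^{-1}$ started at $\Phi_tx$, with $-b$ in place of $b$.*

*Proof.* We use only (5), its local dependence on the data, and strict monotonicity of $p$ along $\Gamma$. The argument therefore covers the inverse map as well.

**Step 1: revealing the data.** Put $v_j=b(x_j)$ and $\mathcal R_0=\emptyset$. Let $\mathcal R_{j+1}$ be the union of $\mathcal R_j$ and the $(R+7)h$-neighborhood of the segment $[x_j,x_j+hLv_j]$. Put $\mathcal S_j=\mathcal R_{j+1}\setminus\mathcal R_j$.

Let $\mathcal F_0$ be trivial, and let $\mathcal F_{j+1}$ be generated by $\mathcal F_j$ and the data in $\mathcal S_j$. As long as each $x_j$ is $\mathcal F_j$-measurable, so is $\mathcal S_j$. By induction, the data in $\mathcal S_j$ are then conditionally Poisson with intensity $np$.

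Define the old and new parts of the noise,
$$
\xi^{\rm old}(w)=\frac{\epsilon\nabla\psi_{\mathcal R_j}(x_j/h+w)}{p(x_j)},\qquad \xi^{\rm new}(w)=\frac{\epsilon\nabla\psi_{\mathcal S_j}(x_j/h+w)}{p(x_j)},
$$
and put $\xi=\xi^{\rm old}+\xi^{\rm new}$. With $z_k=z+k\tau v_j$, let
$$
\chi_j(z)=\tau\sum_{0\le k<m}\xi^{\rm old}(z_k),\qquad U_j(z)=\tau\sum_{0\le k<2m}\xi^{\rm new}(z_k),\qquad V_j(z)=\tau^2\sum_{0\le l<k<m}\nabla\xi(z_k)\,\xi(z_l).
$$
Call block $j$ *good* if $[\mathcal S_j]\le n^\kappa$ and $\|U_j\|_{C^2(B_{R+3})}\le n^\kappa\epsilon\sqrt L$. We stop the construction after the first block that is not good.

We check by induction that, after a good block, $x_{j+1}$ is $\mathcal F_{j+1}$-measurable and $x_{j+1}-x_j-hLv_j\lesssim h\omega L$. Suppose this holds before block $j$. Then $x_0,\dots,x_j$ stay within $o(1)$ of $\Gamma$. Consecutive segments join up to $o(h)$, and $p$ increases along each of them at a rate bounded below.

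So the neighborhoods of two segments come within $2h$ of each other only if the segments are consecutive, and then only within $O(h)$ of the junction. Hence $[\mathcal R_j]\lesssim1$, and $[\mathcal R_{j+1}]\lesssim1$ if block $j$ is good. Moreover, there is a constant $C_0$ such that, for $|z|\le R+3$,
$$
x_j+h(z+sv_j+B_1)\ \text{ lies in }\mathcal S_j\text{ if }C_0\le s\le L,\ \text{ and misses }\mathcal S_j\text{ if }s\ge L+C_0 . \tag{9}
$$

**Step 2: expanding a good block.** Put $A_j=\nabla b(x_j)$, and use the coordinate $w$ of the point $x_j+hw$. Within distance $R+4$ of the rescaled segment, (5) reads
$$
w\mapsto w+\tau\{v_j+hA_jw+\xi(w)+r_1(w)\},\qquad\|\xi\|_{C^4}\lesssim\epsilon,\quad\|r_1\|_{C^1}\lesssim h\omega L .
$$
Write the $k$th iterate of $z\in B_{R+2}$ as $z_k+u_k(z)$. All the following bounds are in $C^1$.

Summing the recursion gives $u_k\lesssim\omega L$ for $k\le m$. So the orbits stay where the map is determined by the data in $\mathcal R_{j+1}$, which completes the induction of Step 1. Substituting this bound into the recursion gives $u_k-\tau\sum_{l<k}\xi(z_l)\lesssim\omega^2L^2$. Substituting once more gives
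$$
u_m(z)-\Big\{a_j+hLA_jz+\tau\sum_{k<m}\xi(z_k)+V_j(z)\Big\}\lesssim\omega^3L^3\le\omega^2, \tag{10}
$$
where $a_j=O(hL^2)$ does not depend on $z$.

The sum in (10) equals $\chi_j+U_j-\tilde\chi_j$, where $\tilde\chi_j=\tau\sum_{m\le k<2m}\xi^{\rm new}(z_k)$. By (9), the sums $\chi_j$ and $\tilde\chi_j$ have $O(1/\tau)$ nonzero terms, so they are $\lesssim\epsilon$ in $C^3$. Also $V_j\lesssim\epsilon^2L^2$ in $C^2$. Hence $u_m\lesssim\omega\sqrt L$.

Near the end of the segment, $\psi_{\mathcal R_{j+1}}=\psi_{\mathcal S_j}$. Thus $\chi_{j+1}$ is obtained from $\tilde\chi_j$ by shifting the argument by $u_m(0)$ and changing $v_j$ and $p(x_j)$ by $O(hL)$. Therefore $\chi_{j+1}-\tilde\chi_j\lesssim\omega^2\sqrt L$.

Set $H_j=\mathrm{id}+\chi_j-\chi_j(0)$, and note that $F_j=\mathrm{id}+u_m-u_m(0)$. In the conjugated map the terms $\chi_j$ and $\tilde\chi_j$ cancel. The cross terms from composition are $\lesssim\omega\cdot\omega\sqrt L$. Up to an error $\lesssim\omega^2\sqrt L=\theta/\sqrt L$, which is $o(\theta)$, we get
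$$
H_{j+1}\circ F_j\circ H_j^{-1}(z)=z+hLA_jz+(U_j+V_j)(z)-(U_j+V_j)(0). \tag{11}
$$

**Step 3: conditional moments.** Condition on $\mathcal F_j$, with all earlier blocks good. The field $U_j$ is a compensated Poisson integral over $\mathcal S_j$. Up to normalization, its integrand is $\tau\sum_{k<2m}\nabla G(z_k-w)$, which is bounded together with its derivatives.

By (9), apart from two end pieces of bounded volume, the integrand is supported in a cylinder of length $L|v_j|+O(1)$ contained in the rescaled $\mathcal S_j$. On this cylinder it equals $|v_j|^{-1}\nabla\bar G(z_\perp-w_\perp)+O(\tau)$, and the density is $p(x_j)+O(hL)$. Since $p(x_j)|v_j|=|\nabla p(x_j)|$ and $hL^2\le1$, the field $U_j$ satisfies (7) with error $O(\epsilon^2)$, also after differentiation.

The inequalities of Rosenthal and Sobolev give $\mathbb E\|U_j\|_{C^2}^q\le C_q(\epsilon\sqrt L)^q$. Together with (4) and a union bound, this shows that all blocks are good with probability tending to one.

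By (4), every $L^q$ norm of $\|V_j\|_{C^1}$ is $\lesssim\epsilon^2L^2$, and so is $o(\sqrt\theta)$. To find the mean of $V_j$, split both factors into old and new parts.

- The mixed terms have mean zero.
- The old–old term is $\lesssim\epsilon^2$, by (9).
- A new–new summand has mean $O(\epsilon^2)$, and mean zero unless $(k-l)\tau=O(1)$. So the terms with $l\tau<C_0$ contribute $O(\epsilon^2)$.
- For $l\tau\ge C_0$, (9) shows that the mean of a new–new summand is
$$
\frac{\epsilon^2}{p(x_j)^2}\int_{\mathbb R^d}\nabla^2G(z_k-w)\nabla G(z_l-w)\,p(x_j+hw)\,dw .
$$
Translating $w$ by $z$ shows that its derivative in $z$ is $O(h\epsilon^2)$.

Hence $\mathbb E[V_j\mid\mathcal F_j]$ is constant in $z$, up to $o(\theta)$ in $C^1$.

Put $W_j=U_j+V_j-\mathbb E[V_j\mid\mathcal F_j]$. Define $e_j$ by (8) if block $j$ is good, and as zero otherwise. After the construction stops, set $A_j$, $W_j$ and $e_j$ to zero. Then (6)–(8) follow from (11) and these moment estimates. ∎

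## B Proof of Theorem 1

### B.1 The Density

Let $y=\Phi_tx$. By Lemma 4, with probability tending to one,
$$
\bar q_n(y)=p(\widehat{\mathbb M}^{-N}y)\det D\widehat{\mathbb M}^{-N}(y),
$$
and $\widehat{\mathbb M}^{-N}y\to x$ in probability.

Apply Lemma 5 to the inverse map, with $J=\lfloor N/m\rfloor$ blocks. By (3), $J\theta=O(1+T_n)$. By (6) with $q$ large, $\max_j|\nabla W_j(0)|\to0$ in probability. The conjugations in (8) telescope, so expanding the logarithm gives
$$
\log\det D\widehat{\mathbb M}^{-N}(y)=\sum_{j<J}\Big\{hL\operatorname{tr}A_j+\operatorname{div}W_j(0)-\tfrac12\operatorname{tr}\big(\nabla W_j(0)^2\big)\Big\}+o_P(1+T_n).
$$

The first sum tends to $\log\det D\Phi_{-t}(y)$, by Liouville's formula. Next, $\int|\nabla^2\bar G|^2=\int(\Delta\bar G)^2$. So by (7), both $(\operatorname{div}W_j(0))^2$ and $\operatorname{tr}(\nabla W_j(0)^2)$ have conditional mean
$$
\frac{\epsilon^2L}{|\nabla p(x_j)|}\int(\Delta\bar G)^2+o(\theta). \tag{12}
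$$
The sum of the traces differs from the sum of their conditional means by a martingale with variance $O(J\theta^2)$.

If $T<\infty$, the terms (12) sum to $\sigma^2(x)+o(1)$. The martingale central limit theorem, with (6) for the Lindeberg condition, gives the lognormal limit.

If $T=\infty$, the terms (12) sum to at least a positive multiple of $T_n$, while $\sum_j\operatorname{div}W_j(0)=O_P(\sqrt{T_n})$. So $\bar q_n(y)\to0$ in probability, uniformly for $x$ in compact sets of regular points.

### B.2 Total Variation

The Euler scheme $\mathbb M^N$ converges to $\Phi_t$ in $C^1$ on compact subsets of $\{p>0\}$. The change of variables formula and Scheffé's lemma give $\mathrm{TV}(Q^{(N)},Q_t)\to0$. So we may compare with $Q_t$.

Put $R_n=\bar q_n/q_t$, and let $R_n'$ be the same ratio for the second sample. Let $R(y)$ and $R'(y)$ be independent, each with the limit law of $R_n(y)$. For almost every pair $y,y'$, the two arcs are disjoint. Their tubes are then disjoint for large $n$ and carry independent Poisson data. Computing the mean and the variance by dominated convergence gives, for bounded continuous $\varphi$,
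$$
\int\varphi(R_n,R_n')\,dQ_t\to\int\mathbb E\varphi(R,R')\,dQ_t\quad\text{in probability}. \tag{13}
$$
Now $1-\mathrm{TV}(\overline Q_n^{(N)},Q_t)=\int\min(R_n,1)\,dQ_t$, and $\mathbb E\min(R,1)=1-\operatorname{erf}(\sigma/\sqrt8)$. This proves the one-sample claim.

For two samples, let $O_n$ be one minus the total variation distance. If $T<\infty$, then for every $M$,
$$
0\le O_n-\int\min(R_n,R_n',M)\,dQ_t\le1-\int\min(R_n,M)\,dQ_t .
$$
Apply (13) and let $M\to\infty$. The claim follows because $\mathbb ER=1$ and $\mathbb E\min(R,R')=1-\operatorname{erf}(\sigma/2)$.

If $T=\infty$, fix $\delta>0$. Let $\mathbb K_1$ be the image under $\Phi_t$ of a compact set of regular points whose interior has probability above $1-\delta$. By Lemma 4,
$$
O_n\le\delta+\int_{\mathbb K_1}\sqrt{\bar q_n\bar q_n'}+o_P(1).
$$
The Cauchy–Schwarz inequality gives $\mathbb E\sqrt{\bar q_n}\le\sqrt{\delta q_t}+\{\mathbb E\bar q_n\cdot\mathbb P(R_n>\delta)\}^{1/2}$. By independence, the integral has mean at most $2\delta+2\sup_{\mathbb K_1}\mathbb P(R_n>\delta)=2\delta+o(1)$. Hence $O_n\to0$.

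The final equivalences follow by passing to subsequences along which $t_n$ and $T_n$ converge. ∎

## C Proof of Theorem 2

Let $\varphi$ be a smooth cutoff, equal to $1$ on $B_{R-1}$ and supported in $B_R$. Over the $J$ complete blocks between $N_0$ and $N$, consider the chain
$$
\tilde Z_{j+1}=\tilde Z_j+\varphi(\tilde Z_j)\{hLA_j\tilde Z_j+W_j(\tilde Z_j)-W_j(0)+e_j(\tilde Z_j)\},
$$
started at $z$. By (3), $JhL\to t-t_0$, $J\epsilon^2L\to cT$ and $J\theta=O(1)$.

Fix finitely many starting points. By (6), (7) and Lemma 4, the accumulated conditional drift and covariance agree, up to $o_P(1)$, with those of equation (2) with its coefficients multiplied by $\varphi$. The fourth moments of the increments sum to $O(J\theta^2)\to0$. The limit equation has smooth bounded local characteristics, so its martingale problem is well posed. The diffusion approximation theorem [8, Thm. 7.4.1], with time as an extra coordinate, gives joint convergence of these paths, uniformly in $u$.

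For tightness in $z$, let $d_j$ be the $L^q$ norm of $\max_{i\le j}|\tilde Z_i(z)-\tilde Z_i(z')|$. Burkholder's inequality, (6) and $J\theta=O(1)$ give
$$
d_j^2\le C|z-z'|^2+C\theta\sum_{i<j}d_i^2.
$$
Hence $d_j\le C|z-z'|$. Kolmogorov's criterion with $q>d$ gives equicontinuity in $z$, uniformly in $j$. So the cut-off chain converges as a flow.

Finally, fix $r$. The solution of (2) is a continuous flow of diffeomorphisms [14, Ch. 4]. So it keeps $B_r$ inside $B_{R-2}$ with probability tending to one as $R\to\infty$. While the chain stays in $B_{R-1}$, (8) shows that $Z^n$ differs from it only by composition at both ends with maps that are $o(1)$ from the identity. The theorem follows. ∎

## D Proof of Theorem 3

### D.1 Neighbor Counts and Part (a)

Pass to a subsequence with $t_n\to t$, and condition on $X_1=x$ with $x$ regular. By Skorokhod's representation, take the convergence in Theorem 2 to be almost sure.

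Suppose $Z_u^n\circ Z_u^{-1}$ is within $\delta$ of the identity on $B_{r+\delta}$. Then its image contains $B_r$, by Brouwer's theorem, and Lemma 4 excludes other preimages. Hence the inverses of $Z^n_u$ converge locally uniformly. So do the maps between any two times of the window.

The measure $(nh^d)^{-1}\sum_i\delta_{(X_i-x)/h}$ converges vaguely in probability to $p(x)$ times Lebesgue measure. Taking $N_0=0$ and $T<\infty$, we get
$$
\frac{(\mathsf N_1(\rho),\mathsf N_1(1))}{nh^d}\Rightarrow p(x)\big(\mathrm{Vol}(Z_1^{-1}B_\rho),\mathrm{Vol}(Z_1^{-1}B_1)\big). \tag{14}
$$
If $T=0$, then $Z_1$ is linear, so the ratio of the counts tends to $\rho^d$. This proves (a).

### D.2 The Transverse Flow

In (b) and (c) we have $nh^{d+3}\to0$, so $t_0=t$ in Theorem 2. By homogeneity, $Z$ has the law of
$$
Z_u(z)=(z_\parallel,\ \phi_{au}(z_\perp)-\phi_{au}(0)),\qquad a=cT/|\nabla p(\Phi_tx)|,
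$$
where $\phi$ is the isotropic Brownian flow on $\mathbb R^{d-1}$ with covariance $\Sigma$. Its transverse and longitudinal parameters are $\beta=\frac13\int(\partial_1^2\bar G)^2$ and $3\beta$.

We use three known facts [4, 14, 16]; see also [6, §§2–3]. For $d=2$, the first two follow from [14, Ch. 4] and Itô's formula.

- **(F1)** $\phi$ is a flow of smooth diffeomorphisms with independent stationary increments. Its law is invariant under conjugation by rigid motions, and $\phi_s^{-1}$ has the law of $\phi_s$. The norm $\|\phi_s-\mathrm{id}\|_{C^2(B_1)}$ has all moments.
- **(F2)** If $\varsigma_i$ denotes the $i$th largest singular value, then $s^{-1}\log\varsigma_i(D\phi_s(0))\to\lambda_i=\frac\beta2(d-1-4i)$, almost surely and in $L^1$. For $v\ne0$, the process $\log|D\phi_s(0)v|$ is a Brownian motion with drift $\lambda_1$ and variance parameter $3\beta$.
- **(F3)** For $d\ge3$, the process $\phi_s(z)-\phi_s(0)$ has an invariant measure with a positive continuous density on $\mathbb R^{d-1}\setminus\{0\}$. The density tends to $1$ at infinity and is of order $|z|^{-2(d+1)/3}$ at $0$.

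Put $\Lambda_k=\lambda_1+\dots+\lambda_k=\frac\beta2k(d-3-2k)$, and interpolate linearly between integers. For $d\ge6$, $\Lambda$ is positive exactly on $(0,D_d-1)$. With $k_*=\lfloor(d-3)/2\rfloor$ and $\lambda=-\lambda_{k_*+1}>0$, we then have
$$
\lambda+\sum_i(\lambda+\lambda_i)_+=\lambda(1+k_*)+\Lambda_{k_*}=\lambda D_d . \tag{15}
$$

### D.3 The Upper Bound in (b) and (c)

**A counting inequality.** Measure lengths in units of $h$. An *$r$-cell* is a cube from a fixed tiling by cubes of diameter $r$. For a $1$-cell $\mathcal C$ whose center is the point $y_{\mathcal C}$, *lag $s$* means iteration $(N-\lfloor s\,nh^{d+1}|\nabla p(y_{\mathcal C})|/c\rfloor)_+$. A *schedule* consists of lags $s_0>\dots>s_k=0$ and diameters $r_0,\dots,r_k$ with $r_k\le\rho$.

Consider a data point that ends in $\mathcal C$, and let $\mathcal C_i$ be its $r_i$-cell at lag $s_i$. Let $\nu_0$ be the number of $r_0$-cells that meet the preimage of $\mathcal C$ at lag $s_0$. For $i\ge1$, let $\nu_i$ be the number of $r_i$-cells that meet the image of $\mathcal C_{i-1}$ at lag $s_i$. The *cost* of the point is $\nu_0\cdots\nu_k$.

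Choosing each cell uniformly among its $\nu_i$ candidates gives the sequence $(\mathcal C_i)$ probability $1/\text{cost}$. So at most $M$ sequences have cost at most $M$.

Given at most $S$ schedules, call a point *cheap* if one of them gives it cost at most $M$. The cheap points in $\mathcal C$ occupy at most $SM$ cells of diameter at most $\rho$. Let $n_{\mathcal C}$ count the denoised points within distance $1$ of $\mathcal C$, so that $\sum_{\mathcal C}n_{\mathcal C}\le Cn$. If one of these cells contains a point of $\mathcal C$ with $\mathsf N_i(\rho)\le\alpha\mathsf N_i(1)$, then it contains at most $\alpha n_{\mathcal C}$ points. By exchangeability,
$$
\mathbb P\big(\mathsf N_1(\rho)\le\alpha\mathsf N_1(1)\big)\le\mathbb P(X_1\text{ is not cheap})+CSM\alpha . \tag{16}
$$
Take $\ell=\log(1/\rho)$, $S=\lceil\ell^3\rceil$, $M=\rho^{-D_d-\delta/2}$ and $\alpha=\rho^{D_d+\delta}$. The last term in (16) tends to $0$ with $\rho$.

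**Passing to the limit.** Given $X_1=x$, apply Theorem 2 to a final window containing the lags up to $S$. Such a window exists in (b) for large $n$, and in (c) for large $T$. The transverse maps between consecutive integer lags converge to independent copies $f_1,\dots,f_S$ of $\phi_1(\cdot)-\phi_1(0)$.

By Section D.1, each $\nu_i$ with $i\ge1$ is eventually at most a constant times the $r_i$-covering number of the limiting image of $B_{r_{i-1}}$. The same holds for $\nu_0$, with the preimage of $B_1$. The law of these bounds does not depend on $x$ or $t$. By Fatou's lemma, it suffices to show that some schedule makes their product at most $M$, with probability tending to one as $\rho\to0$.

By (F1) and a union bound, with probability tending to one, each $f_i^{-1}$ moves each point of $B_{S^2+1}$ by at most $S$. Then the preimages of $B_1$ stay in that ball, and $\nu_0\le C(S^2/r_0)^d$.

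**The case $d\ge6$.** Fix an integer $s$, and use the single schedule
$$
k=\lceil\ell/(\lambda s)\rceil,\qquad s_i=(k-i)s,\qquad r_i=e^{-\lambda si}.
$$
The stage maps $\tilde f_i$ are independent copies of $\phi_s(\cdot)-\phi_s(0)$. By Taylor's formula, the image of $B_{r_{i-1}}$ lies within $Cr_{i-1}^2\|\tilde f_i\|_{C^2}$ of an ellipsoid. Therefore
$$
\nu_i\le C\big(1+e^{\lambda s}r_{i-1}\|\tilde f_i\|_{C^2}\big)^d\,(1+e^{\lambda s})\prod_l\big(1+e^{\lambda s}\varsigma_l(D\tilde f_i(0))\big).
$$
The factors containing $\|\tilde f_i\|_{C^2}$ have an almost surely finite infinite product, since $\sum r_i<\infty$. By the law of large numbers, (F2) and (15), the logarithm of the cost is at most $\ell(D_d+\delta_s)+o_P(\ell)$, where $\delta_s\to0$ as $s\to\infty$. Choose $s$ with $\delta_s<\delta/2$.

**The case $d\le5$.** Use the $S$ schedules with lags $(s,0)$, $1\le s\le S$, and diameters $r_0=S^{-10}$, $r_1=\rho$. Put $J_{k,i}=Df_k(0)\cdots Df_{i+1}(0)$ and $w_i=\log|J_{i,0}v|$ for a unit vector $v$. With probability tending to one:

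1. $\max_iw_i-w_S\ge\ell$. Indeed, $w$ is a Gaussian random walk with drift $\lambda_1\le0$, and $S\gg\ell^2$.
2. $\|J_{k,i}\|\le S^3e^{w_k-w_i}$ for all $i\le k$. By independence and isotropy, the probability of failure for one pair is at most the probability that a coordinate of a uniform unit vector has modulus below $S^{-3}$. This is $O(S^{-3})$.
3. $\|f_i\|_{C^2(B_1)}\le S$ and $e^{w_{i-1}-w_i}\le S$ for all $i$.

Let $i_0$ maximize $w_i$. Take $|z_{i_0}|\le r_0$ and put $z_k=f_k(z_{k-1})$. Then
$$
|z_k|\le\|J_{k,i_0}\|r_0+CS\sum_{i_0<i\le k}\|J_{k,i}\||z_{i-1}|^2 .
$$
By induction, $|z_k|\le2S^3r_0e^{w_k-w_{i_0}}$, because the second term is then at most $CS^{12}r_0^2e^{w_k-w_{i_0}}$. In particular $|z_S|\le\rho$.

For the schedule with $s=S-i_0$, the image of $B_{r_0}$ thus lies within $\rho$ of a segment of length $2r_0$. The cost is at most $\ell^{C}/\rho\le M$. This proves (b) and the upper half of (c).

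### D.4 The Lower Bound in (c)

Let $\mu_a$ be the image of Lebesgue measure on $\mathbb R^{d-1}$ under $\phi_a(\cdot)-\phi_a(0)$. The volumes in (14) satisfy
$$
\mathrm{Vol}(Z_1^{-1}B_\rho)\le2\rho\,\mu_a(B_\rho),\qquad\mathrm{Vol}(Z_1^{-1}B_1)\ge2\sqrt{1-\rho^2}\,\mu_a(B_\rho).
$$
This settles the case $d\le5$.

Let $d\ge6$. Counting $1$-cells gives $\mathbb P(\mathsf N_1(1)\le\rho^\delta nh^d,\ |Y_1|\le R)\le C_R\rho^\delta$, and $Y_1\Rightarrow P$ for each $T$. So it suffices to show that, for $0<\alpha'<\alpha<D_d-1$,
$$
\lim_{\rho\to0}\limsup_{a\to\infty}\mathbb P(\mu_a(B_\rho)>\rho^{\alpha'})=0. \tag{17}
$$

Let $g_i$ be the inverse of the centered increment of the flow over $[a-i,a-i+1]$. These maps are i.i.d., and we extend them to an infinite sequence. Put $g^{(s)}=g_s\circ\dots\circ g_1$. For $s\le a$ we have $\mu_a(E)=\mu_{a-s}(g^{(s)}E)$, and $\mu_{a-s}$ is independent of $g_1,\dots,g_s$. Lebesgue measure is dominated by a multiple of the invariant measure in (F3). Hence, for all $u$,
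$$
\mathbb E\mu_u(dz)\le C(1+|z|^{-2(d+1)/3})\,dz . \tag{18}
$$

**Charts.** Fix a small $\delta_1>0$. The exponents of $Dg_i(0)$ are the distinct numbers $-\lambda_l$. The Oseledets–Pesin reduction theorem [11, Thm. S.2.10] gives random invertible matrices $C_i$ with $\log\|C_i^{\pm1}\|=o(i)$ almost surely, such that $C_iDg_i(0)C_{i-1}^{-1}$ is diagonal. Its $l$th entry has modulus between $e^{-\lambda_l-\delta_1}$ and $e^{-\lambda_l+\delta_1}$. By (F1), also $\log^+\|g_i\|_{C^2(B_1)}=o(i)$.

Put $r_i=re^{-\delta_1i}$, and fix $\delta_2\ll\delta_1$. Let $\Omega_r$ be the event that, for all $i$:

- $\|C_i^{\pm1}\|\le1/r_i$;
- on $C_{i-1}B_{r_{i-1}}$, the derivative of $C_ig_iC_{i-1}^{-1}$ is within $\delta_2$ of its value at $0$.

Then $\mathbb P(\Omega_r)\to1$ as $r\to0$.

**A volume bound.** For $\rho\le r$, let $E_s=\{z\in B_\rho:|g^{(i)}z|\le r_i\text{ for }0\le i<s\}$. We claim that on $\Omega_r$, for each integer $0\le k\le d-2$,
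$$
\mathrm{Vol}(g^{(s)}E_s)\le C(r)\,\rho^k\,e^{-s(\Lambda_k-C\delta_1)} . \tag{19}
$$

In the charts, write $w=(w',w'')$, where $w'$ consists of the first $k$ coordinates. Every matrix within $\delta_2$ of one of the diagonal matrices has three properties:

- It is invertible and preserves the cone $|w'|\le|w''|$.
- On $(d-1-k)$-planes in this cone, it multiplies the volume of the $w''$-projection by at least $\exp(-\sum_{l>k}\lambda_l-C\delta_1)$.
- Its determinant has modulus at most $\exp(-\sum_l\lambda_l+C\delta_1)$.

Consider the slice of $C_0E_s$ with $w'$ fixed. By the integral mean value formula, the difference of two of its points stays in the cone for $s-1$ steps. So the $w''$-projection after $s-1$ steps is injective on the slice. It takes values in a unit ball, and hence the slice has measure at most $C\exp(s\sum_{l>k}\lambda_l+C\delta_1s)$. Integrating over $|w'|\le\rho/r$ and multiplying by the determinant bound gives (19).

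Taking a weighted geometric mean of (19) at $\lfloor\alpha\rfloor$ and $\lfloor\alpha\rfloor+1$ gives the same bound with $\alpha$ in place of $k$.

**Conclusion.** Partition $B_\rho$ into the sets $E_s\setminus E_{s+1}$ for $1\le s\le\lfloor a\rfloor$, and the set $E_{\lfloor a\rfloor+1}$. The map $g^{(s)}$ sends $E_s\setminus E_{s+1}$ outside $B_{r_s}$, where the density in (18) is at most $C(r)e^{C\delta_1s}$. The map $g^{(\lfloor a\rfloor)}$ sends the last set into $B_{r_{\lfloor a\rfloor}}$.

The event that (19) holds at a given $s$ contains $\Omega_r$ and depends only on $g_1,\dots,g_s$. Conditioning on these maps and using (18), we obtain
$$
\mathbb E[\mu_a(B_\rho);\Omega_r]\le C(r)\,\rho^\alpha\sum_{s\ge1}e^{-s(\Lambda_\alpha-C\delta_1)}+C\,r_{\lfloor a\rfloor}^{(d-5)/3}.
$$
Since $\Lambda_\alpha>0$, the series converges for small $\delta_1$. Apply Markov's inequality, and let $a\to\infty$, then $\rho\to0$, then $r\to0$. This proves (17) and completes the proof of Theorem 3. ∎
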